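\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=2.54cm,right=3cm,left=3cm,bottom=2.54cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mc}{\mathcal}
\newcommand{\opt}{^\star}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\InP}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\ran}{ran}

\title{An Elementary Proof of Linear Convergence for\\ Douglas-Rachford Splitting in Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Mai, Lindb\"ack and Johansson that Douglas-Rachford splitting solves discrete optimal transport at a global linear rate. Earlier proofs rest on Hoffman's error bound for systems of linear inequalities. Ours uses the pseudoinverse and one induction instead. Each iterate encodes a transport plan and a dual slack with disjoint supports. We make each of the two feasible without enlarging its support, and the result is automatically optimal. This gives the theorem with its stated dependence on the penalty parameter and on the size of the iterates. It also shows that the eventual contraction factor is bounded away from one in terms of the dimensions alone. The accompanying $O(1/k)$ bounds follow from the same formula for the residual.
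\end{abstract}

\section{Introduction}
Given costs $C\in\R_+^{m\times n}$ and probability vectors $p\in\R^m$ and $q\in\R^n$, discrete optimal transport (OT) is the linear program
\begin{align}\label{eq:ot}
\begin{array}{ll}
\underset{X\geq 0}{\text{minimize}} & \InP{C}{X}\\
\text{subject to} & Xe=p,\quad X^\top f=q,
\end{array}
\end{align}
where $e\in\R^n$ and $f\in\R^m$ are all-ones vectors. Mai, Lindb\"ack and Johansson \cite{MLJ21} solve it by a form of Douglas-Rachford (DR) splitting that they call DROT. Their main theorem says that DROT converges linearly from every starting point and for every penalty parameter $\rho>0$, although \eqref{eq:ot} is not strongly convex and may have many solutions. This paper gives a simpler proof of that theorem.

\subsection{Related work}
We describe the existing proofs first, and then the ideas that we borrow.

\paragraph{Error bounds for the optimality conditions}
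The proof in \cite{MLJ21} adapts an argument of Wang and Shroff \cite{WS17}. It recovers multipliers from the iterates and estimates the primal infeasibility, the dual infeasibility and the duality gap. It then applies Hoffman's bound \cite{Hof52} to the joint optimality system, and transfers the result back to the fixed points of the DR operator.

\paragraph{Piecewise affine operators}
The shortest earlier route that we know is that of Pe\~na, Vera and Zuluaga \cite{PVZ21} and van Treek et al.\ \cite[Theorems~2 and~4]{TPVZ25}, which is in the spirit of Robinson \cite{Rob81}. The space is divided into polyhedra on which the operator is affine. Hoffman's bound is applied on the pieces that contain a fixed point, and the residual is bounded away from zero on the others. This is very general, but the central estimate is again imported, and the constants are attached to one operator, hence to one value of $\rho$. We keep the familiar outline of these proofs, a descent inequality combined with a lower bound on the residual. What we simplify is the proof of the lower bound.

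\paragraph{Complementarity and rounding}
DR iterates for conic programs are known to encode exactly complementary pairs \cite{WGY10,KJY25}. The orthogonal splitting of the residual into primal and dual infeasibility is also known; see Kang and Yang \cite[Lemma~A.2]{KY26}. Rounding a nearly feasible plan is a standard step in computational OT \cite{AWR17}, but the usual procedure creates new nonzero entries and so destroys complementarity. We instead move towards a least-squares solution until an entry vanishes. This device comes from the active-set methods of Lawson and Hanson \cite{LH74} and Wolfe \cite{Wol76}.

\paragraph{Local rates}
Liang, Fadili and Peyr\'e \cite{LFP17} describe the local rate of DR on polyhedral problems by an angle between subspaces. Lu and Yang \cite{LY24} obtain a local rate that depends only on $m$ and $n$ for a restarted primal-dual method for OT.

\subsection{Contributions}
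Our starting point is that two complementary matrices remain complementary when their supports shrink. The primal and the dual can therefore be repaired separately, and the duality gap never has to be estimated. This leads to the following results.
\begin{itemize}
\item We prove the linear rate of \cite{MLJ21} without Hoffman's bound, polyhedral subdivisions or the theory of nonexpansive operators. The only external result is textbook linear programming duality, stated in Proposition~\ref{prop:opt}. No uniqueness or nondegeneracy is assumed.
\item We obtain a one-step inequality with two explicit constants, neither of which depends on $\rho$ or on the starting point. It gives both the global rate and an eventual rate that is independent of $C$, $p$, $q$ and $\rho$.
\item We derive the sublinear bounds of \cite{MLJ21}, with the same constants, in a few more lines.
\end{itemize}

\section{Background}

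\paragraph{Notation}
Matrices carry the Frobenius inner product and norm, and linear maps on matrices carry the operator norm. Inequalities and the positive part $[\cdot]_+$ are entrywise. The support $\supp W$ is the set of positions at which $W$ is nonzero, and $\R^B$ is the space of matrices with support contained in $B$. We write $A^\dagger$ for the pseudoinverse of a linear map $A$, so that $AA^\dagger v=v$ for $v\in\ran A$.

\paragraph{OT and optimality conditions}
Let $\mc L=\{X: Xe=0,\ X^\top f=0\}$. Its orthogonal complement $\mc L^\perp$ consists of the matrices $\mu e^\top+f\nu^\top$. Let $P$ and $Q=I-P$ be the orthogonal projections onto $\mc L$ and $\mc L^\perp$. The matrices with the correct marginals and the dual slack matrices form the affine spaces
\[
\mc X=pq^\top+\mc L\qquad\text{and}\qquad \mc S=C+\mc L^\perp .
\]
We call a pair $(X,S)$ \emph{complementary} if $X$ and $S$ are nonnegative and have disjoint supports. Strong duality and complementary slackness \cite[Section~4.3]{BT97} then read as follows.

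\begin{proposition}\label{prop:opt}
A matrix $X\in\mc X$ solves \eqref{eq:ot} if and only if $(X,S)$ is complementary for some $S\in\mc S$.
\end{proposition}

The feasible set of \eqref{eq:ot} is compact and contains $pq^\top$, so the solution set $\mc X\opt$ is nonempty.

\paragraph{Douglas-Rachford splitting}
Fix $\rho>0$ and $Y_0\in\R^{m\times n}$, and let $\mathsf P_{\mc X}$ be the projection onto $\mc X$. The DROT iteration is
\begin{align}\label{eq:drot}
X_{k+1}=[Y_k-\rho C]_+,\quad
Z_{k+1}=\mathsf P_{\mc X}(2X_{k+1}-Y_k),\quad
Y_{k+1}=Y_k+Z_{k+1}-X_{k+1}.
\end{align}
We write it as $Y_{k+1}=T(Y_k)$. The residual is $G(Y)=Y-T(Y)$, and $\mc G\opt$ is the set of fixed points of $T$.

\section{Convergence by rounding}
The core of the proof is a lemma that does not involve the algorithm. Let $\mc V$ be either $\mc X$ or $\mc S$. Then
\[
\dist(W,\mc V)=\norm{\Pi W-b},
\]
where $(\Pi,b)=(Q,\,Q(pq^\top))$ for $\mc X$ and $(\Pi,b)=(P,\,PC)$ for $\mc S$. Let $\Pi_B$ be the restriction of $\Pi$ to $\R^B$. Ranging over both choices of $\mc V$ and the finitely many sets of positions $B$, define
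\begin{align*}
H&=\text{the largest of $1$ and the norms }\norm{\Pi_B^\dagger},\\
\delta&=\text{the smallest of $1$ and the nonzero distances }\dist(b,\ran\Pi_B).
\end{align*}
Thus $H\geq1$ depends only on $m$ and $n$, and $\delta>0$ depends only on $C$, $p$ and $q$.

\begin{lemma}[Rounding within the support]\label{lem:round}
If $W\geq0$ and $\epsilon=\dist(W,\mc V)<\delta$, then there is a nonnegative $\widehat W\in\mc V$ with $\supp\widehat W\subseteq\supp W$ and $\norm{\widehat W-W}\leq H\epsilon$.
\end{lemma}

\begin{proof}
We use induction on the size of $B=\supp W$. Since $\dist(b,\ran\Pi_B)\leq\norm{\Pi W-b}<\delta$, the definition of $\delta$ forces $b\in\ran\Pi_B$. Hence
\[
W'=W-\Pi_B^\dagger(\Pi W-b)
\]
lies in $\mc V\cap\R^B$, and $\norm{W'-W}\leq H\epsilon$. If $W'\geq0$, as is the case when $B$ is empty, take $\widehat W=W'$.

Otherwise, let $t\in(0,1)$ be the largest number for which $W_t=(1-t)W+tW'$ is nonnegative. The support of $W_t$ is a proper subset of $B$, and $\dist(W_t,\mc V)=(1-t)\epsilon$. The induction hypothesis for $W_t$ supplies a nonnegative $\widehat W\in\mc V\cap\R^B$ with
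\[
\norm{\widehat W-W}\leq\norm{\widehat W-W_t}+\norm{W_t-W}\leq(1-t)H\epsilon+tH\epsilon=H\epsilon.\qedhere
\]
\end{proof}

With unspecified constants, Lemma~\ref{lem:round} could also be deduced from Hoffman's theorem. Its advantage is that it has the direct proof above and is all that DROT requires.

\subsection{Residual derivation}
Splitting $Y-\rho C$ into its positive and negative parts shows that every matrix $Y$ has a unique representation
\begin{align}\label{eq:pair}
Y=X+\rho(C-S)\qquad\text{with $(X,S)$ complementary}.
\end{align}
We call $(X,S)$ \emph{the pair of $Y$}. Its first member is $X=[Y-\rho C]_+$. For any $Z\in\mc X$ we have $\mathsf P_{\mc X}(W)=PW+QZ$. Since $2X-Y=X-\rho(C-S)$, it follows that
\begin{align}\label{eq:res}
G(Y)=X-\mathsf P_{\mc X}(2X-Y)=Q(X-Z)+\rho P(C-S).
\end{align}
The last two terms are orthogonal, so
\begin{align}\label{eq:resnorm}
\norm{G(Y)}^2=\dist(X,\mc X)^2+\rho^2\dist(S,\mc S)^2 .
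\end{align}
In particular, $Y$ is a fixed point exactly when its pair lies in $\mc X\times\mc S$. By Proposition~\ref{prop:opt}, fixed points exist, and $[Y\opt-\rho C]_+\in\mc X\opt$ for each $Y\opt\in\mc G\opt$.

\subsection{Convergence rates}
We now state the two convergence theorems of \cite{MLJ21}, the second in a sharpened form. Their proofs are completed in Appendix~\ref{app:proofs}. The first theorem uses the Lagrangian
\[
V(X,Z,U)=\InP{C}{X}+\InP{U}{Z-X},\qquad X\geq0,\quad Z\in\mc X,\quad U\in\R^{m\times n},
\]
and the averages $\bar X_k=\frac1k\sum_{i=1}^kX_i$ and $\bar Z_k=\frac1k\sum_{i=1}^kZ_i$.

\begin{theorem}[Sublinear rate]\label{thm:sub}
For all $X\geq0$, $Z\in\mc X$ and $Y\in\R^{m\times n}$, the iterates \eqref{eq:drot} satisfy
\begin{align}\label{eq:V}
V\Big(X_{k+1},Z_{k+1},\frac{Y-Z}{\rho}\Big)-V\Big(X,Z,\frac{Y_k-X_{k+1}}{\rho}\Big)
\leq\frac{\norm{Y_k-Y}^2-\norm{Y_{k+1}-Y}^2}{2\rho}.
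\end{align}
If $Y\opt\in\mc G\opt$ and $X\opt=[Y\opt-\rho C]_+$, then for $k\geq1$,
\begin{align*}
\InP{C}{\bar X_k-X\opt}&\leq\frac1{\rho k}\Big(\frac12\norm{Y_0}^2+2\norm{X\opt}\norm{Y_0-Y\opt}\Big),\\
\norm{\bar Z_k-\bar X_k}&=\frac{\norm{Y_k-Y_0}}{k}\leq\frac{2\norm{Y_0-Y\opt}}{k}.
\end{align*}
\end{theorem}

The linear rate comes from combining \eqref{eq:resnorm} with Lemma~\ref{lem:round}. If the residual is small, both members of the pair are nearly feasible, and rounding them produces a nearby fixed point.

\begin{theorem}[Linear rate]\label{thm:lin}
Let $d_k=\dist(Y_k,\mc G\opt)$ and $\sigma=\delta\min\{1,\rho\}$. The sequence $(Y_k)$ is bounded, and
\begin{align}\label{eq:step}
d_{k+1}^2\leq d_k^2-\min\{d_k/H,\ \sigma\}^2\qquad(k\geq0).
\end{align}
Moreover, let $M$ be any bound on the norms $\norm{Y_k}$, let $\theta=\max\{H,2/\delta\}$, and put
\begin{align}\label{eq:const}
\gamma=\theta\big(1+\rho^{-1}(M+1)\big),\qquad
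c=\gamma\big(1+\rho(\norm e+\norm f)\big),\qquad
r=\frac{c}{\sqrt{c^2+1}}.
\end{align}
Then $c\geq1$, $r<1$, and for all $k\geq1$,
\begin{align}\label{eq:rate}
\dist(Y_k,\mc G\opt)\leq d_0\,r^k,\qquad \dist(X_k,\mc X\opt)\leq d_0\,r^{k-1}.
\end{align}
\end{theorem}

The estimates \eqref{eq:const}--\eqref{eq:rate} are those of \cite{MLJ21}, with an explicit value for the problem-dependent constant $\theta$. Appendix~\ref{app:const} discusses how it relates to the constant used there.

Inequality \eqref{eq:step} says more. As long as $d_k>H\sigma$, each step lowers $d_k^2$ by at least $\sigma^2$. Hence $d_k\leq H\sigma$ for all $k\geq(d_0/\sigma)^2$, and from then on $d_{k+1}\leq\sqrt{1-H^{-2}}\,d_k$. This factor depends only on $m$ and $n$.

\section{Conclusions}
DROT converges linearly because its iterates are exactly complementary, its residual measures their infeasibility, and a small infeasibility can be removed within the support at proportional cost. The last fact needs only linear algebra. It also separates the roles of the parameters: the data and the penalty enter the bound on the length of an initial phase, while the bound on the later rate depends on the dimensions alone.

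\appendix

\section{Proofs of convergence rates}\label{app:proofs}
Both proofs use the classical descent inequality for DR \cite{LM79}. Here it can be read off from \eqref{eq:res}.

\begin{lemma}\label{lem:descent}
For all $Y$ and all $Y\opt\in\mc G\opt$, we have $\norm{T(Y)-Y\opt}^2+\norm{G(Y)}^2\leq\norm{Y-Y\opt}^2$.
\end{lemma}

\begin{proof}
Let $(X,S)$ and $(X\opt,S\opt)$ be the pairs of $Y$ and $Y\opt$. Put $x=X-X\opt$ and $u=\rho(S\opt-S)$, so that $Y-Y\opt=x+u$. Since $PC=PS\opt$, formula \eqref{eq:res} with $Z=X\opt$ gives
\[
G(Y)=Qx+Pu,\qquad T(Y)-Y\opt=Px+Qu .
\]
The two squared norms add up to $\norm x^2+\norm u^2$. This is at most $\norm{x+u}^2$, because complementarity gives $\InP xu=\rho\InP{X}{S\opt}+\rho\InP{X\opt}{S}\geq0$.
\end{proof}

In particular, $\norm{Y_k-Y\opt}$ is nonincreasing, so $(Y_k)$ is bounded.

\subsection{Proof of Theorem~\ref{thm:sub}}
Let $(X_{k+1},S)$ be the pair of $Y_k$, and write $G=Y_k-Y_{k+1}=X_{k+1}-Z_{k+1}$. Put $x=X_{k+1}-Z$ and $u=Y_k-X_{k+1}=\rho(C-S)$. By \eqref{eq:res}, $G=Qx+Pu$ and $Y_{k+1}-Z=Px+Qu$, so
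\[
\InP{G}{Y_{k+1}-Z}=\InP xu .
\]
Since $\InP{S}{X_{k+1}}=0\leq\InP SX$, we also have $\rho\InP{C}{X_{k+1}-X}\leq\InP{u}{X_{k+1}-X}$. Therefore $\rho$ times the left side of \eqref{eq:V} is
\begin{align*}
\rho\InP{C}{X_{k+1}-X}-\InP{u}{Z-X}-\InP{G}{Y-Z}
\leq\InP xu-\InP{G}{Y-Z}=\InP{G}{Y_{k+1}-Y}.
\end{align*}
The last expression equals $\frac12\big(\norm{Y_k-Y}^2-\norm{Y_{k+1}-Y}^2-\norm G^2\big)$, which proves \eqref{eq:V}.

Now take $X=Z=Y=X\opt$ in \eqref{eq:V} and sum over the first $k$ steps:
\[
\rho k\InP{C}{\bar X_k-X\opt}\leq\tfrac12\norm{Y_0-X\opt}^2-\tfrac12\norm{Y_k-X\opt}^2
\leq\tfrac12\norm{Y_0}^2+\InP{X\opt}{Y_k-Y_0}.
\]
Summing the last update in \eqref{eq:drot} gives $k(\bar Z_k-\bar X_k)=Y_k-Y_0$. Both remaining claims follow, since $\norm{Y_k-Y_0}\leq2\norm{Y_0-Y\opt}$ by Lemma~\ref{lem:descent}.\qed

\subsection{Proof of Theorem~\ref{thm:lin}}
Let $(X,S)$ be the pair of $Y_k$, and suppose that $\norm{G(Y_k)}<\sigma$. By \eqref{eq:resnorm}, both $\dist(X,\mc X)$ and $\dist(S,\mc S)$ are less than $\delta$. Lemma~\ref{lem:round} rounds $X$ to $\widehat X\in\mc X$ and $S$ to $\widehat S\in\mc S$. Neither support has grown, so $(\widehat X,\widehat S)$ is complementary, and $\widehat Y=\widehat X+\rho(C-\widehat S)$ is a fixed point. The corrections $X-\widehat X$ and $S-\widehat S$ also have disjoint supports. Hence
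\[
d_k^2\leq\norm{Y_k-\widehat Y}^2=\norm{X-\widehat X}^2+\rho^2\norm{S-\widehat S}^2\leq H^2\norm{G(Y_k)}^2 .
\]
Thus $\norm{G(Y_k)}\geq\min\{d_k/H,\sigma\}$ in every case. Taking the infimum over $Y\opt$ in Lemma~\ref{lem:descent} gives $d_{k+1}^2\leq d_k^2-\norm{G(Y_k)}^2$, and \eqref{eq:step} follows.

It remains to match the constants. Inequality \eqref{eq:step} forces $d_j\to0$. Since $d_k\leq\norm{Y_k-Y_j}+d_j$ for every $j$, we get $d_k\leq2M$. From \eqref{eq:const},
\[
c\geq\theta\geq H\geq1\qquad\text{and}\qquad
c\geq\frac2\delta\cdot\frac M\rho\,(1+\rho)\geq\frac{2M}{\sigma}\geq\frac{d_k}{\sigma}.
\]
So the minimum in \eqref{eq:step} is at least $d_k/c$, and
\[
d_{k+1}^2\leq(1-c^{-2})\,d_k^2\leq r^2d_k^2 .
\]
Finally, the map $Y\mapsto[Y-\rho C]_+$ is $1$-Lipschitz, sends $Y_{k-1}$ to $X_k$, and sends $\mc G\opt$ into $\mc X\opt$. Therefore $\dist(X_k,\mc X\opt)\leq d_{k-1}\leq d_0r^{k-1}$.\qed

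\section{The problem-dependent constant}\label{app:const}
Nothing in this appendix is used above. The theorem in \cite{MLJ21} leaves $\theta$ unspecified and describes it as determined by the primal and dual solution sets. In the proof given there, it is a Hoffman constant of the linear system that defines those sets. Like our $\theta$, it is therefore a function of $(C,p,q)$ that does not involve $\rho$ or $Y_0$.

\paragraph{Dependence on the data is necessary}
The solution sets alone cannot determine $\theta$. For $0<\epsilon<1/3$, take $p=(\frac13,\frac23)$, $q=(\frac23,\frac13)$ and
\[
C=\begin{pmatrix}0&\epsilon\\0&0\end{pmatrix},\qquad
X\opt=\frac13\begin{pmatrix}1&0\\1&1\end{pmatrix},\qquad
Y_0=\frac13\begin{pmatrix}0&1\\2&0\end{pmatrix},\qquad\rho=1 .
\]
For every such $\epsilon$, the only primal solution is $X\opt$, and the dual solutions are the $(\mu,\nu)$ with $\mu e^\top+f\nu^\top=0$. Thus $\mc G\opt=\{X\opt\}$, $d_0=2/3$, and $M=2$ is admissible. The pair of $Y_0$ is $(Y_0-C,0)$, so \eqref{eq:res} with $Z=Y_0$ gives $\norm{G(Y_0)}=\norm{PC-QC}=\epsilon$. Hence $d_1/d_0\to1$ as $\epsilon\to0$.

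\paragraph{Other admissible values}
We do not claim that our $\theta$ is always smaller than the Hoffman constant. A reader who prefers that value can recover it from \eqref{eq:res}, following the route of \cite{MLJ21}. Let $\mc K$ be the set of primal-dual optimal tuples $(X\opt,X\opt,\mu\opt,\nu\opt)$. Suppose that $\theta$ is any number such that, for all $X\geq0$, $Z\in\mc X$, $\mu$ and $\nu$,
\[
\dist\big((X,Z,\mu,\nu),\mc K\big)\leq\theta\Big(\norm{X-Z}+\norm{[\mu e^\top+f\nu^\top-C]_+}+\big|\InP CX-p^\top\mu-q^\top\nu\big|\Big).
\]
Let $(X,S)$ be the pair of $Y_k$, and put $G=G(Y_k)$ and $Z=X-G$. By \eqref{eq:res}, the matrix $Y_{k+1}-X=\rho(C-S)-G$ lies in $\mc L^\perp$, so we may write it as $\rho(\mu e^\top+f\nu^\top)$. Then
\[
\rho(p^\top\mu+q^\top\nu)=\InP{X-G}{Y_{k+1}-X}=\rho\InP CX-\InP{G}{Y_{k+1}}.
\]
The three terms above are thus at most $\norm G$, $\norm G/\rho$ and $M\norm G/\rho$. The linear map $(X,Z,\mu,\nu)\mapsto X+\rho(\mu e^\top+f\nu^\top)$ has norm at most $1+\rho(\norm e+\norm f)$, sends our tuple to $Y_{k+1}$, and sends $\mc K$ into $\mc G\opt$. So $d_{k+1}\leq c\norm G$, and Lemma~\ref{lem:descent} gives $d_{k+1}\leq rd_k$. Hence \eqref{eq:rate} holds for this $\theta$ as well.

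\end{document}
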